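\documentclass[a4paper,12pt]{article}

\usepackage{parskip}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*),nolistsep}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1 \mid #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dom}{dom}
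\DeclareMathOperator{\cdom}{\overline{dom}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\prox}{Prox}

\title{\bfseries\sffamily The Perspective Self-Dual Embedding\\ via the Fenchel-Young Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of Banjac's result on the homogeneous self-dual embedding of a sum of two proper lower-semicontinuous convex functions on a Hilbert space.
  The result says that the embedding is self-dual, that it encodes solutions and infeasibility certificates, and that the Douglas-Rachford algorithm solves it with at most one scalar equation per projection.
  The original derivation passes through general formulas for the projection onto the epigraph of a perspective function and for its proximity operator.
  We show that neither formula is needed, because the orthogonality in Moreau's decomposition turns the constraint of the embedding into the equality case of the Fenchel-Young inequality.
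  This gives the algorithm, and the existence and uniqueness of the root of its scalar equation, in one step.
  The same argument recovers the SCS algorithm without computing any conjugate or recession function.
\end{abstract}

\section{Introduction}\label{sec:intro}

A general-purpose convex solver is expected to return either a solution or evidence that there is none.
The \emph{homogeneous self-dual embedding (HSDE)} merges these two tasks into one search for a nonzero point of a convex cone.
It goes back to linear programming \cite{GT56,YTM94} and was later carried over to conic programs \cite{LSZ00}, with a homogeneous counterpart for monotone complementarity problems \cite{AY99}.
The SCS solver runs the \emph{Douglas-Rachford algorithm (DRA)} on such an embedding, first for linear objectives \cite{OCPB16} and then for \emph{quadratic cone programs (QCPs)} \cite{OD21}.
Homogeneous embeddings also underlie recent interior-point \cite{CSO26} and first-order \cite{LT26} methods.

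Banjac \cite{Ban26} removed the need for a conic form.
He used perspective functions to embed the minimization of $f+g$, for arbitrary proper lower-semicontinuous convex $f$ and $g$, and showed that each projection in DRA reduces to a test on recession functions and a scalar equation involving the proximity operator of $f$ or $g$.
His derivation has several layers.
The projection is expressed through the proximity operator of a perspective \cite[Thm.~3.1]{BAVV24}, which is expressed in turn through that of the underlying function \cite[Prop.~2.1]{BAVV24}.
Each layer brings its own case distinction and scalar unknown, and the two unknowns are then shown to coincide.
Solvability of the resulting equation is argued from \cite[Lem.~3.3]{BACS24}.
Other steps use a polarity theorem \cite[Thm.~14.4]{Roc70}, an identity for recession cones \cite[App.~A]{Ban21}, and a lemma on homogeneous nonexpansive maps \cite[Lem.~5.1]{OD21}.
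We know of no other proof.

In this paper we prove the same result, in the same generality, without these tools.
Since \cite{Ban26} develops it in running text, we collect it in two statements: Theorem~\ref{thm:hsde} for the embedding \cite[\S3]{Ban26} and Theorem~\ref{thm:dra} for the algorithm \cite[\S\S4.1--4.5]{Ban26}.
The main point is that the projection is determined by the unique solution $(x,\tau)$ of
\[
  \widetilde{f}(x,\tau) + \widetilde{f^*}(p-x,\tau) \le \tau - r,
  \qquad
  \ip{x}{p-x} = \tau(\tau-r),
\]
where $(p,r)$ is the current iterate and a tilde denotes the perspective.
If $\tau>0$, substituting the equation into the inequality gives the Fenchel-Young inequality in reverse, which forces $x/\tau=\prox_f(p/\tau)$.
If $\tau=0$, the system describes a Moreau decomposition of $p$.
Solvability of the scalar equation needs no separate analysis, as a projection exists and is unique.
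We use only textbook facts on conjugates and cones and, like \cite{Ban26}, the classical convergence theorem for DRA.

The embedding and the algorithm are due to Banjac, and we keep three elementary steps of his argument.
They are the interpretation of solutions in \S\ref{sec:encoding}, the check that a candidate passing the recession test is the projection, and the symmetry argument that opens \S\ref{sec:projection}, which he traces to \cite[\S3.2]{OCPB16}.
In particular, the orthogonality relation displayed above appears in \cite[\S4.1]{Ban26}; our contribution is to determine the projection from it.
The idea that self-conjugacy forces equality in an inequality of Fenchel-Young type comes from the theory of convex representations of monotone operators \cite{Fit88,BS03,SZ04,Gho06}, although we use no result of that theory.

The rest of \S\ref{sec:intro} fixes notation, and \S\ref{sec:prelim} states the facts that we quote.
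\S\ref{sec:hsde} treats the embedding and \S\ref{sec:dra} the algorithm.
Finally, \S\ref{sec:qcp} specializes the algorithm to QCPs.

\subsection{Notation}

We follow \cite{BC17,Ban26}.
Throughout, $\cH$ is a real Hilbert space with inner product $\ip{\cdot}{\cdot}$, and $\Gamma_0(\cH)$ is the class of proper lower-semicontinuous convex functions on $\cH$.
A function $h\in\Gamma_0(\cH)$ has domain $\dom h$ with closure $\cdom h$, conjugate $h^*$, and proximity operator $\prox_h$.
Its \emph{recession function} and \emph{perspective} are
\[
  (\rec h)(x) = \sup_{y\in\dom h}\big(h(y+x)-h(y)\big),
  \qquad
  \widetilde{h}(x,\tau) = \begin{cases}
    \tau h(x/\tau) & \tau>0 \\
    (\rec h)(x) & \tau=0 \\
    +\infty & \tau<0.
  \end{cases}
\]
A nonempty set $C$ has indicator function $\iota_C$ and support function $\sigma_C=\sup_{x\in C}\ip{x}{\cdot}$.
Its \emph{polar} $C^\ominus=\{y \mid \sigma_C(y)\le 0\}$ is a closed convex cone, and $C^\oplus=-C^\ominus$.
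If $C$ is closed and convex, then $P_C$ is the projection onto $C$, and the closed convex cone $\rec C=\{d \mid d+C\subseteq C\}$ is its \emph{recession cone}.

\section{Preliminaries on Conjugates and Cones}\label{sec:prelim}

The proofs rest on the following three classical propositions.

\begin{proposition}[{\cite[Ch.~13 and 16]{BC17}}]\label{prop:conj}
  Let $h\in\Gamma_0(\cH)$.
  \begin{enumerate}
    \item $h^*\in\Gamma_0(\cH)$ and $h^{**}=h$.
    \item $\rec h=\sigma_{\dom h^*}$ and $\rec h^*=\sigma_{\dom h}$.
    \item (Fenchel-Young) $h(x)+h^*(\nu)\ge\ip{x}{\nu}$ for all $x,\nu\in\cH$, with equality if and only if $x=\prox_h(x+\nu)$.
  \end{enumerate}
\end{proposition}

Part (i) for $\tau>0$ and part (ii) for $\tau=0$ give the familiar formula
\begin{equation}\label{eqn:persp}
  \widetilde{h}(x,\tau) = \sup_{\nu\in\dom h^*}\big(\ip{x}{\nu}-\tau h^*(\nu)\big),
  \qquad \tau\ge 0.
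\end{equation}

\begin{proposition}[{Moreau; \cite[Prop.~6.28 and Thm.~6.30]{BC17}}]\label{prop:moreau}
  Let $K\subseteq\cH$ be a nonempty closed convex cone and let $a,b\in\cH$.
  Then $a=P_K(a+b)$ if and only if $a\in K$, $b\in K^\ominus$, and $\ip{a}{b}=0$.
  In that case $b=P_{K^\ominus}(a+b)$.
\end{proposition}

\begin{proposition}[{\cite{LM79,Sva11}; see \cite[Thm.~26.11]{BC17}}]\label{prop:dra}
  Let $\cF$ and $\cG$ be closed convex subsets of a real Hilbert space with $\cF\cap\cG\ne\emptyset$.
  From any $\bs^1$, generate the DRA iterates
  \begin{equation}\label{eqn:dra}
    \bz^k = P_\cF(\bs^k), \qquad
    \tilde{\bz}^k = P_\cG(2\bz^k-\bs^k), \qquad
    \bs^{k+1} = \bs^k+\tilde{\bz}^k-\bz^k.
  \end{equation}
  Then $\bs^k$ converges weakly to a fixed point $\bar{\bs}$ of the iteration, $\norm{\tilde{\bz}^k-\bz^k}\to0$, and $\bz^k$ converges weakly to $P_\cF(\bar{\bs})\in\cF\cap\cG$.
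\end{proposition}

\section{Homogeneous Self-Dual Embedding}\label{sec:hsde}

Fix $f,g\in\Gamma_0(\cH)$ and consider the Fenchel dual pair
\begin{align}
  \underset{x\in\cH}{\rm minimize} &\quad f(x)+g(x), \tag{$\mathcal{P}$}\label{eqn:primal} \\
  \underset{\nu\in\cH}{\rm maximize} &\quad -f^*(\nu)-g^*(-\nu). \tag{$\mathcal{D}$}\label{eqn:dual}
\end{align}
The duality gap is $F+G$, where $F(x,\nu)=f(x)+f^*(\nu)$ and $G(x,\nu)=g(x)+g^*(-\nu)$.
It is nonnegative by Proposition~\ref{prop:conj}(iii), and we call $(x,\nu)$ a \emph{primal-dual solution} if it vanishes there.
Under strong duality, which is assumed in \cite{Ban26}, these are exactly the pairs of solutions to \eqref{eqn:primal} and \eqref{eqn:dual}.
We call $\nu$ a \emph{primal infeasibility certificate}, and $x$ a \emph{dual infeasibility certificate}, if, respectively,
\begin{equation}\label{eqn:cert}
  \sigma_{\dom f}(\nu)+\sigma_{\dom g}(-\nu)<0,
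  \qquad
  \sigma_{\dom f^*}(x)+\sigma_{\dom g^*}(x)<0.
\end{equation}
The first inequality says that $\nu$ strongly separates $\dom f$ from $\dom g$, and the second that $x$ strongly separates $\dom f^*$ from $-\dom g^*$.

Banjac's embedding is the inequality
\begin{equation}\label{eqn:ineq}
  \widetilde{F}(x,\nu,\tau)+\widetilde{G}(x,\nu,\tau)\le 0. \tag{$\mathcal{I}$}
\end{equation}
To split it, introduce a scalar $\kappa$ and group the variables as $u=(x,\tau)$ and $v=(\nu,\kappa)$.
With
\[
  \cF=\{(u,v) \mid \widetilde{F}(x,\nu,\tau)\le-\kappa\},
  \qquad
  \cG=\{(u,v) \mid \widetilde{G}(x,\nu,\tau)\le\kappa\},
\]
the inequality becomes
\begin{equation}\label{eqn:hsde}
  \text{find}\quad (u,v)\in\cF\cap\cG. \tag{HSDE}
\end{equation}
By the dual of \eqref{eqn:hsde} we mean the Fenchel dual of minimizing $\iota_\cF+\iota_\cG$.
We will use the isometric involutions $S(u,v)=(v,u)$ and $R(u,v)=(u,-v)$.

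\begin{theorem}[{\cite[\S3]{Ban26}}]\label{thm:hsde}
  Let $f,g\in\Gamma_0(\cH)$.
  \begin{enumerate}
    \item $\cF$ and $\cG$ are nonempty closed convex cones with $\cF^\ominus=S\cF$ and $\cG^\ominus=-S\cG$.
    The dual of \eqref{eqn:hsde} is \eqref{eqn:hsde} with $u$ and $v$ exchanged.
    \item If $\tau>0$, then \eqref{eqn:ineq} holds if and only if $(x/\tau,\nu/\tau)$ is a primal-dual solution, and it then holds with equality.
    \item If \eqref{eqn:ineq} holds strictly, then $\tau=0$ and at least one of $\nu$ and $x$ is an infeasibility certificate.
    Conversely, every certificate gives a strict solution $(0,\nu,0)$ or $(x,0,0)$.
  \end{enumerate}
\end{theorem}

\subsection{Homogeneity and self-duality}

For $h\in\Gamma_0(\cH)$, set
\[
  \cC_h=\{(u,v) \mid \widetilde{h}(x,\tau)+\widetilde{h^*}(\nu,\tau)+\kappa\le0\}.
\]
The perspective of a separable sum is the sum of the perspectives, so $\cF=\cC_f$ and $\cG=R\,\cC_g$.
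It is therefore enough to study one cone.

\begin{lemma}\label{lem:polar}
  $\cC_h$ is a nonempty closed convex cone and $\cC_h^\ominus=S\cC_h$.
\end{lemma}
\begin{proof}
Let $B$ be the set of $(u',v')\in\cC_h$ with $\tau'=1$.
It is described by $\kappa'\le-h(x')-h^*(\nu')$ and is nonempty.
For every $(u,v)$,
\[
  \sigma_B(v,u)
  = \sup_{(u',v')\in B}\big(\ip{x}{\nu'}+\ip{\nu}{x'}+\tau\kappa'+\kappa\big)
  = \widetilde{h}(x,\tau)+\widetilde{h^*}(\nu,\tau)+\kappa.
\]
Indeed, if $\tau<0$, then letting $\kappa'\to-\infty$ shows that both sides are $+\infty$.
If $\tau\ge0$, take the largest admissible $\kappa'$ and apply \eqref{eqn:persp} to $h$ and $h^*$.
Hence $S\cC_h=B^\ominus$, so $\cC_h$ is a nonempty closed convex cone.

Now fix $\bz_0\in B$.
For $\bz\in\cC_h$ and $\varepsilon>0$, the point $\bz+\varepsilon\bz_0\in\cC_h$ has a positive $\tau$-component, so it is a positive multiple of a point of $B$.
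Letting $\varepsilon\to0$ shows that $\cC_h$ is the closed cone generated by $B$, and thus $\cC_h^\ominus=B^\ominus$.
\end{proof}

Since $RS=-SR$, the lemma gives $\cF^\ominus=S\cF$ and $\cG^\ominus=RS\cC_g=-S\cG$.
The conjugate of the indicator of a cone is the indicator of its polar, so the dual of \eqref{eqn:hsde} asks for a point of $\cF^\ominus\cap(-\cG^\ominus)=S(\cF\cap\cG)$.
This proves Theorem~\ref{thm:hsde}(i).

\subsection{Encoding optimality and infeasibility}\label{sec:encoding}

For $\tau>0$, the left-hand side of \eqref{eqn:ineq} is $\tau$ times the nonnegative duality gap at $(x/\tau,\nu/\tau)$.
This proves (ii) and shows that a strict solution has $\tau=0$.
For $\tau=0$, Proposition~\ref{prop:conj}(ii) identifies the left-hand side of \eqref{eqn:ineq} with the sum of the two left-hand sides in \eqref{eqn:cert}.
If the sum is negative, then so is one of its terms.
Each term vanishes at the origin, which gives the converse in (iii) and completes the proof of Theorem~\ref{thm:hsde}.
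\qed

\section{Douglas-Rachford Algorithm}\label{sec:dra}

The algorithm of \cite{Ban26} applies one operation twice per iteration.
Let $h\in\Gamma_0(\cH)$ and $w=(p,r)\in\cH\times\R$.
Let $K$ be either of the closed convex cones $\cdom(\rec h)$ and $\rec(\cdom h)$, and put $\hat{x}=P_K(p)$.
If
\begin{equation}\label{eqn:test}
  (\rec h)(\hat{x})+(\rec h^*)(p-\hat{x})\le-r,
\end{equation}
then set $J_h(w)=(\hat{x},0)$.
Otherwise, let $J_h(w)$ be the solution $(x,\tau)$ of
\begin{equation}\label{eqn:system}
  \tau>0, \qquad x=\tau\prox_h(p/\tau), \qquad \tau-r=\ip{x}{p-x}/\tau,
\end{equation}
which is a scalar equation in $\tau$ once $x$ is substituted.
In this notation, \cite[Alg.~1]{Ban26} is Algorithm~\ref{alg:dra}.

\begin{algorithm}[ht]
\caption{Banjac's algorithm for problem~\eqref{eqn:primal}.}
\label{alg:dra}
\begin{algorithmic}[1]
  \State {\bf given} $w^1\in\cH\times\R$
  \For{$k=1,2,\ldots$}
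    \State $u^k \gets J_f(w^k)$
    \State $\tilde{w}^k \gets 2u^k-w^k$
    \State $\tilde{u}^k \gets J_g(\tilde{w}^k)$
    \State $w^{k+1} \gets w^k+\tilde{u}^k-u^k$
  \EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[\S4]{Ban26}}]\label{thm:dra}
  Let $f,g,h\in\Gamma_0(\cH)$ and $w,w^1\in\cH\times\R$.
  \begin{enumerate}
    \item System \eqref{eqn:system} has no solution if \eqref{eqn:test} holds, and exactly one otherwise.
    The point $J_h(w)$ does not depend on the choice of $K$, and
    \[
      P_{\cC_h}(w,w)=\big(J_h(w),\,w-J_h(w)\big).
    \]
    \item Algorithm~\ref{alg:dra} is DRA for \eqref{eqn:hsde}: if $\bs^1=(w^1,w^1)$, then the iterates \eqref{eqn:dra} are
    \[
      \bs^k=(w^k,w^k), \qquad
      \bz^k=(u^k,w^k-u^k), \qquad
      \tilde{\bz}^k=(\tilde{u}^k,\tilde{u}^k-\tilde{w}^k).
    \]
    \item $w^k$ converges weakly to a fixed point $\bar{w}$ of Algorithm~\ref{alg:dra}, $\norm{\tilde{\bz}^k-\bz^k}\to0$, and $\bz^k$ converges weakly to a solution $(\bar{u},\bar{v})$ of \eqref{eqn:hsde} with $\bar{u}+\bar{v}=\bar{w}$.
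    \item Let $w^\star=u^\star+v^\star$, where $(u^\star,v^\star)$ solves \eqref{eqn:hsde}; every fixed point of Algorithm~\ref{alg:dra} has this form.
    If $\ip{w^1}{w^\star}>0$, then
    \[
      \norm{w^k}\ge\ip{w^1}{w^\star}/\norm{w^\star}>0 \quad\text{for all } k,
    \]
    and $\norm{\bar{w}}$ obeys the same bound.
    This applies to $w^1=(0,1)$ whenever $\widetilde{G}\ge0$ and $(\tau^\star,\kappa^\star)\ne(0,0)$.
  \end{enumerate}
\end{theorem}

The bound on $\bar{w}$ is a small addition to \cite{Ban26}.
In infinite dimensions it does not follow from the bound on $w^k$, as the convergence is weak.

\subsection{Evaluating the projection}\label{sec:projection}

We first prove (i).
Write $(w,w)=\bz+\by$ with $\bz=P_{\cC_h}(w,w)$.
By Proposition~\ref{prop:moreau} and Lemma~\ref{lem:polar}, the points $S\by\in\cC_h$ and $S\bz\in\cC_h^\ominus$ are orthogonal.
They also add up to $(w,w)$, so $S\by=\bz$.
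Thus $\bz+S\bz=(w,w)$, that is, $\bz$ has the form $(u,w-u)$.

For any point $\bz$ of this form, the residual $(w,w)-\bz$ is $S\bz$, which lies in $\cC_h^\ominus$ exactly when $\bz\in\cC_h$.
The three conditions of Proposition~\ref{prop:moreau} therefore reduce to $(u,w-u)\in\cC_h$ and $\ip{u}{w-u}=0$, or, in coordinates,
\begin{subequations}\label{eqn:key}
\begin{align}
  \widetilde{h}(x,\tau)+\widetilde{h^*}(p-x,\tau) &\le \tau-r \label{eqn:key:a} \\
  \ip{x}{p-x} &= \tau(\tau-r). \label{eqn:key:b}
\end{align}
\end{subequations}
Hence \emph{\eqref{eqn:key} has exactly one solution $u=(x,\tau)$, and $P_{\cC_h}(w,w)=(u,w-u)$.}
Inequality \eqref{eqn:key:a} excludes $\tau<0$, which leaves two cases.

\subsubsection{$\tau>0$}

Given \eqref{eqn:key:b}, inequality \eqref{eqn:key:a} divided by $\tau$ reads
\[
  h\Big(\frac{x}{\tau}\Big)+h^*\Big(\frac{p-x}{\tau}\Big)
  \le \Big\langle \frac{x}{\tau} \,\Big|\, \frac{p-x}{\tau} \Big\rangle.
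\]
By Proposition~\ref{prop:conj}(iii), this holds if and only if $x/\tau=\prox_h(p/\tau)$, and it is then an equality.
So the solutions of \eqref{eqn:key} with $\tau>0$ are precisely the solutions of \eqref{eqn:system}.

\subsubsection{$\tau=0$}

If $(\rec h)(d)<+\infty$, then $d+\dom h\subseteq\dom h$ by the definition of $\rec h$.
Both choices of $K$ therefore satisfy
\[
  \dom(\rec h)\subseteq K\subseteq\rec(\cdom h).
\]
Suppose that $(x,0)$ solves \eqref{eqn:key}.
Then $(\rec h)(x)$ is finite, so $x\in K$.
Likewise $(\rec h^*)(p-x)=\sigma_{\dom h}(p-x)$ is finite, so $\ip{\cdot}{p-x}$ is bounded above on $\cdom h$.
That set contains a ray in every direction of $K$, which gives $p-x\in K^\ominus$.
By \eqref{eqn:key:b} and Proposition~\ref{prop:moreau} we get $x=\hat{x}$, and \eqref{eqn:key:a} becomes \eqref{eqn:test}.
Conversely, if \eqref{eqn:test} holds, then $(\hat{x},0)$ solves \eqref{eqn:key} because $\ip{\hat{x}}{p-\hat{x}}=0$.

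We now combine the two cases.
If \eqref{eqn:test} holds, the unique solution of \eqref{eqn:key} is $(\hat{x},0)$, so \eqref{eqn:system} has no solution.
If \eqref{eqn:test} fails, the unique solution of \eqref{eqn:key} has $\tau>0$ and is the unique solution of \eqref{eqn:system}.
Either way it equals $J_h(w)$.
Since \eqref{eqn:key} does not involve $K$, this proves (i).

\subsection{Reducing the DRA iteration}

Suppose that $\bs^k=(w^k,w^k)$.
Part (i) gives $\bz^k=(u^k,w^k-u^k)$, and hence $2\bz^k-\bs^k=R(\tilde{w}^k,\tilde{w}^k)$.
As $R$ is an isometry and $\cG=R\,\cC_g$, part (i) also gives
\[
  \tilde{\bz}^k=R\,P_{\cC_g}(\tilde{w}^k,\tilde{w}^k)=(\tilde{u}^k,\tilde{u}^k-\tilde{w}^k).
\]
Both components of $\tilde{\bz}^k-\bz^k$ equal $\tilde{u}^k-u^k$, so $\bs^{k+1}=(w^{k+1},w^{k+1})$.
Part (ii) follows by induction.

\subsection{Convergence}

Proposition~\ref{prop:dra} applies because $0\in\cF\cap\cG$.
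By (ii) the weak limit $\bar{\bs}$ has the form $(\bar{w},\bar{w})$, and by (i) the components of $P_\cF(\bar{\bs})$ add up to $\bar{w}$.
This proves (iii).
Starting the algorithm at a fixed point shows that every fixed point has the form stated in (iv).

For the bound in (iv), note that by Proposition~\ref{prop:moreau},
\[
  \bs^k-\bs^{k+1}=(\bs^k-\bz^k)+\big((2\bz^k-\bs^k)-\tilde{\bz}^k\big)\in\cF^\ominus+\cG^\ominus.
\]
Since $(u^\star,v^\star)\in\cF\cap\cG$, the numbers $\ip{\bs^k}{(u^\star,v^\star)}=\ip{w^k}{w^\star}$ are nondecreasing in $k$.
Thus $\ip{w^k}{w^\star}$ and its limit $\ip{\bar{w}}{w^\star}$ are at least $\ip{w^1}{w^\star}$, and the Cauchy-Schwarz inequality gives both bounds.
Finally, for $w^1=(0,1)$ we have $\ip{w^1}{w^\star}=\tau^\star+\kappa^\star$, where $\tau^\star\ge0$ always and $\kappa^\star\ge0$ if $\widetilde{G}\ge0$.
This completes the proof of Theorem~\ref{thm:dra}.
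\qed

\begin{remark}
  The assumption $\widetilde{G}\ge0$ can be avoided by starting from $w^1=(e,1)$ with $e=\prox_g(0)$.
  Proposition~\ref{prop:conj}(iii) gives $g(e)+g^*(-e)=-\norm{e}^2$, so \eqref{eqn:persp} applied to $g$ and $g^*$ yields $\widetilde{G}(x,\nu,\tau)\ge-\ip{e}{x+\nu}$.
  Hence
  \[
    \ip{w^1}{w^\star}\ge\tau^\star+\big(\kappa^\star-\widetilde{G}(x^\star,\nu^\star,\tau^\star)\big),
  \]
  with both terms nonnegative.
  If a primal-dual solution exists, we can take $\tau^\star=1$.
  If a certificate exists, we can take a strict solution of \eqref{eqn:ineq} and $\kappa^\star=-\widetilde{F}(x^\star,\nu^\star,0)$, which makes the second term positive.
  In both cases $\bar{w}\ne0$.
  As in \cite[\S3.4]{Ban26}, a nonzero solution with $\tau=0$ and equality in \eqref{eqn:ineq} may be non-conclusive, and we do not claim to exclude such a limit.
\end{remark}

\subsection{Solving the scalar equation}

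The proof above used no monotonicity or limiting behavior of the scalar equation.
These properties are useful for root finding, and they now follow from the theorem.

\begin{corollary}\label{cor:scalar}
  Let $(x,\tau)=J_h(p,r)$, and for $t>0$ put
  \[
    x_t=t\prox_h(p/t), \qquad \phi(t)=t-r-\ip{x_t}{p-x_t}/t.
  \]
  Then $\phi$ is continuous and $\phi(t)-t$ is nondecreasing.
  Moreover, $\tau$ is the zero of $\phi$ if there is one, and $\tau=0$ otherwise.
  In both cases $x=\lim_{t\downarrow\tau}x_t$.
\end{corollary}
\begin{proof}
Continuity of $\phi$ follows from that of $\prox_h$, and the description of $\tau$ is Theorem~\ref{thm:dra}(i).
Let $(u,v)$ and $(u',v')$ be the projections of $(w,w)$ and $(w',w')$ onto $\cC_h$.
As in \cite[Lem.~4.1]{OD21}, orthogonality gives $\ip{u-u'}{v-v'}=-\ip{u}{v'}-\ip{v}{u'}$, which is nonnegative by Lemma~\ref{lem:polar}.
Hence
\[
  \norm{u-u'}^2\le\ip{u-u'}{w-w'}.
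\]
The pair $(x_t,t)$ solves \eqref{eqn:system} with $r+\phi(t)$ in place of $r$, so it equals $J_h(p,r+\phi(t))$.
Comparing it with $(x_{t'},t')$ and with $(x,\tau)$ gives
\[
  (t-t')^2\le(t-t')\big(\phi(t)-\phi(t')\big),
  \qquad
  \norm{x_t-x}^2\le(t-\tau)\phi(t).
\]
The first inequality is the monotonicity claim.
For $\tau<t\le\tau+1$, the second then gives $\norm{x_t-x}^2\le(t-\tau)\phi(\tau+1)$, which tends to zero as $t\downarrow\tau$.
\end{proof}

\section{Quadratic Cone Programming}\label{sec:qcp}

It is shown in \cite[\S5]{Ban26} that Algorithm~\ref{alg:dra} reduces to SCS on QCPs.
By Corollary~\ref{cor:scalar}, this can be checked from the two proximity operators alone.
Let $P\in\R^{n\times n}$ be symmetric positive semidefinite, let $A\in\R^{m\times n}$, $c\in\R^n$, $b\in\R^m$, and let $\cK\subseteq\R^m$ be a nonempty closed convex cone.
A QCP is problem~\eqref{eqn:primal} with
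\[
  f(x,z)=\tfrac12x^TPx+c^Tx+\iota_{\{b\}}(Ax+z),
  \qquad
  g(x,z)=\iota_\cK(z).
\]
We omit the iteration index and write $w=(p,s,r)$ and $J_f(w)=(x,z,\tau)$, with tildes for the corresponding quantities in the step for $g$.

\subsection{The step for $f$}

Define
\[
  M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix}, \qquad
  \omega=\begin{bmatrix}p\\s\end{bmatrix}, \qquad
  a=(I+M)^{-1}\omega, \qquad
  q=(I+M)^{-1}\begin{bmatrix}c\\b\end{bmatrix},
\]
where the inverse exists because $M+M^T$ is positive semidefinite.
The point $(x_t,z_t)=t\prox_f(\omega/t)$ minimizes $\tfrac12x^TPx+tc^Tx+\tfrac12\norm{(x,z)-\omega}^2$ subject to $Ax+z=tb$.
The multiplier of the constraint is $y_t=s-z_t$, and the optimality conditions read $(I+M)(x_t,y_t)=\omega-t(c,b)$, that is, $(x_t,y_t)=a-tq$.
Using $z_t^T(s-z_t)=y_t^T(s-y_t)$ and $\omega-a=Ma$, we obtain
\begin{equation}\label{eqn:quadratic}
  t\phi(t)=(1+q^Tq)\,t^2+(q^T\omega-2q^Ta-r)\,t-a^TMa.
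\end{equation}
This quadratic has a positive leading coefficient and a nonpositive constant term.
Its larger root is therefore the zero of $\phi$ if there is one, and is $0$ otherwise.
By Corollary~\ref{cor:scalar}, $\tau$ is this root, and $(x,y)=a-\tau q$ with $y=s-z$.

\subsection{The step for $g$}

Here $t\prox_g((\tilde{p},\tilde{s})/t)=(\tilde{p},P_\cK(\tilde{s}))$ for all $t>0$, and Proposition~\ref{prop:moreau} gives $\phi(t)=t-\tilde{r}$.
Hence $(\tilde{x},\tilde{z},\tilde{\tau})=(\tilde{p},P_\cK(\tilde{s}),\max(\tilde{r},0))$ by Corollary~\ref{cor:scalar}.
Put $\tilde{y}=\tilde{z}-\tilde{s}$.
Since $\tilde{s}=2z-s=s-2y$, we have $\tilde{z}-z=\tilde{y}-y$, and Proposition~\ref{prop:moreau} gives $\tilde{y}=P_{\cK^\oplus}(2y-s)$.

\subsection{SCS algorithm}

Altogether, one iteration of Algorithm~\ref{alg:dra} takes $\tau$ to be the larger root of \eqref{eqn:quadratic} and sets
\begin{align*}
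  (x,y) &\gets a-\tau q \\
  (\tilde{x},\tilde{y},\tilde{\tau}) &\gets \big(2x-p,\;P_{\cK^\oplus}(2y-s),\;\max(2\tau-r,0)\big) \\
  (p,s,r) &\gets (p,s,r)+(\tilde{x},\tilde{y},\tilde{\tau})-(x,y,\tau).
\end{align*}
This is the SCS iteration \cite[Alg.~5.1]{OD21}, in the form given in \cite[Alg.~2]{Ban26}.

\end{document}
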